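# A Short Proof That Greedy Equivalence Search Finds Optimal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of a theorem of Chickering and Meek (2002): if the generative distribution has the composition property, then greedy equivalence search with any locally consistent scoring criterion returns an inclusion-optimal model in the large-sample limit. The difficulty of the theorem lies in Meek's conjecture, which the original proof cites and which we prove from scratch. Given a DAG and any ordering of its nodes, we take the sink that comes last and move it to the end of the ordering. A few lines about the moral graph show that every edge of the minimal independence map that must be reversed along the way is already covered. The conjecture, including Chickering's bound on the number of steps, then follows by induction.

## 1 Introduction

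Greedy equivalence search (GES) learns a Bayesian network by adding edges while the score improves and then deleting edges while the score improves. Although each step is local, the result has a global guarantee. Chickering and Meek (2002, Theorem 4) show that, under the composition property and with enough data, GES returns a model that contains the generative distribution and has no proper sub-model that does so.

The first phase of GES is easy to analyze. For the second, one must show that whenever some smaller model contains the distribution, such a model can be found a single deletion away. Chickering and Meek obtain this from a conjecture of Meek (1997): if a DAG model $\mathcal G$ is included in a DAG model $\mathcal H$, then edge additions and covered edge reversals suffice to turn $\mathcal G$ into $\mathcal H$.

Kočka, Bouckaert and Studený (2001) prove the conjecture for DAGs that differ in at most one adjacency, and Chickering (2002) proves it in general. Peña (2011a) gives a second proof, through an algorithm that computes the minimal independence map of $\mathcal G$ for a given ordering, and Peña (2011b) extends that approach to chain graphs. The general proofs work upward from $\mathcal G$, adding edges in order to make a chosen edge covered. They must then show that the additions create no dependence that $\mathcal H$ forbids, and this takes a long case analysis.

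We work downward from $\mathcal H$, deleting unnecessary edges before each reversal. With the right choice of node, the next edge to be reversed is always covered already, and the case analysis disappears. The argument is given in Lemma 2, and consists of joining two walks in one undirected graph. We assume only two textbook facts about the independencies of a single DAG. In particular, we need no characterization of equivalent DAGs.

Several ingredients come from earlier work. The rule of choosing the last sink of $\mathcal G$ in an ordering is used by Peña (2011a) to construct the starting ordering of his upward algorithm. Induction by removing a common sink appears in Kočka et al. (2001) and Chickering (2002). Moving between minimal independence maps by covered reversals underlies the algorithm of Solus, Wang and Uhler (2021), whose analysis relies on Chickering's theorem. Our description of those maps by walks is modeled on the description of fill-in edges by Rose, Tarjan and Lueker (1976). The final passage from the conjecture to GES follows Chickering and Meek (2002). What is new, to our knowledge, is Lemma 2 and the resulting proof of the conjecture.

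Section 2 fixes notation and states the two facts that we assume. Section 3 contains all of the proofs, Section 4 works through an example, and Section 5 concludes.

## 2 Background

Upper-case letters denote variables, bold letters denote sets of variables, and calligraphic letters denote graphs and models. There are finitely many variables, each with a finite number of states (at least two). Distributions need not be strictly positive.

### 2.1 Directed Graphical Models

We write $\mathbf{Pa}_{\mathcal G}(V)$ for the parents of $V$ in a DAG $\mathcal G$. A *sink* is a node without children, and every node counts as its own ancestor. The DAG $\mathcal G$ *includes* a distribution $q$ if $q$ is a product of conditional probability tables, one for each node given its parents.

For an ordering $\pi$ of the nodes, $\mathbf{Pre}_\pi(V)$ is the set of nodes before $V$. The ordering is *consistent* with a DAG if every edge points from an earlier node to a later one. Our first fact is the ordered Markov property, a consequence of the chain rule (see Pearl, 1988).

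**Fact 1** *Let $\pi$ be consistent with $\mathcal H$. Then $\mathcal H$ includes $q$ if and only if, for every node $V$,*

$$V \perp\!\!\!\perp_q \mathbf{Pre}_\pi(V)\setminus \mathbf{Pa}_{\mathcal H}(V) \mid \mathbf{Pa}_{\mathcal H}(V). \tag{1}$$

The *moral graph* $\mathcal M_{\mathcal G}(\mathbf A)$ is the undirected graph whose nodes are the ancestors of $\mathbf A$ in $\mathcal G$, and in which each of these nodes is joined to its parents and its parents are joined to one another. Our second fact is the moralization criterion (Lauritzen, Dawid, Larsen and Leimer, 1990; see Meek, 1995, for completeness with discrete variables).

**Fact 2** *For disjoint sets $\mathbf A,\mathbf B,\mathbf C$, the independence $\mathbf A \perp\!\!\!\perp \mathbf B\mid \mathbf C$ holds in every distribution included in $\mathcal G$ if and only if every path from $\mathbf A$ to $\mathbf B$ in $\mathcal M_{\mathcal G}(\mathbf A\cup\mathbf B\cup\mathbf C)$ meets $\mathbf C$.*

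A *walk* differs from a path in that it may repeat nodes. Every walk contains a path with the same endpoints.

### 2.2 Equivalence, Inclusion and Optimality

For DAGs over the same nodes, $\mathcal G\le\mathcal H$ means that $\mathcal H$ includes every distribution that $\mathcal G$ includes. By Fact 1, this is the same as saying that every independence imposed by $\mathcal H$ is imposed by $\mathcal G$. We write $\mathcal G\approx\mathcal H$, and call the DAGs *equivalent*, if the relation holds in both directions. We write $\mathcal G<\mathcal H$ if $\mathcal G\le\mathcal H$ and $\mathcal G\not\approx\mathcal H$. A DAG $\mathcal H$ is *inclusion optimal* for $p$ if it includes $p$ and no $\mathcal G<\mathcal H$ does. These terms apply equally to the equivalence class $\mathcal E(\mathcal H)$.

An edge $X\to Y$ is *covered* if $\mathbf{Pa}(Y)=\mathbf{Pa}(X)\cup\{X\}$. Reversing a covered edge gives an equivalent DAG (Chickering, 1995). Indeed, no cycle arises, because a second directed path from $X$ to $Y$ would have to pass through a parent of $X$. The model is unchanged because, in either orientation, the tables of $X$ and $Y$ together specify an arbitrary distribution of $(X,Y)$ given their common parents.

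We say that $\mathcal H$ *reduces* to $\mathcal G$ if some sequence, possibly empty, of edge deletions and covered edge reversals turns $\mathcal H$ into $\mathcal G$. Neither operation enlarges the model, so every DAG $\mathcal K$ in such a sequence satisfies $\mathcal G\le\mathcal K\le\mathcal H$.

### 2.3 Locally Consistent Scores

Let the data consist of $m$ independent samples from $p$, and let $S(\mathcal G)$ be the score of $\mathcal G$ on these data. The criterion $S$ is *locally consistent* if, whenever a DAG $\mathcal K$ is obtained from a DAG $\mathcal K'$ by adding an edge $U\to V$, we have in the limit of large $m$

$$
\begin{aligned}
S(\mathcal K)&<S(\mathcal K') &&\text{if } V\perp\!\!\!\perp_p U\mid \mathbf{Pa}_{\mathcal K'}(V),\\
S(\mathcal K)&>S(\mathcal K') &&\text{otherwise.}
\end{aligned}
\tag{2}
$$

There are only finitely many such comparisons, so in the limit they hold simultaneously. Our arguments are deterministic once they do. The limit may therefore be read as "almost surely for all large $m$" or as "with probability tending to one", with the same reading in hypothesis and conclusion.

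### 2.4 Greedy Equivalence Search

The states of the search are equivalence classes. As in Chickering and Meek (2002), a class is scored through any of its members, so equivalent DAGs are understood to have the same score. If $\mathcal G\le\mathcal H$ and $\mathcal H$ has exactly one more edge than $\mathcal G$, then the move from $\mathcal E(\mathcal G)$ to $\mathcal E(\mathcal H)$ is a *forward* move, and its opposite is a *backward* move.

*Forward equivalence search* (FES) repeatedly takes the best forward move, stopping when none increases the score. *Backward equivalence search* (BES) does the same with backward moves. GES runs FES from the DAG with no edges and then runs BES from the result. *Unrestricted GES* (UGES) considers both kinds of move at every step. All of these searches terminate, because the score strictly increases and there are finitely many states.

## 3 Results

We first prove Meek's conjecture and then apply it to the search. The proof uses an explicit description of the minimal independence map of a DAG $\mathcal G$ for an ordering $\pi$, which need not be consistent with $\mathcal G$.

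**Definition (Links and $\mathcal G_\pi$)** *Let $\mathcal M_V=\mathcal M_{\mathcal G}(\mathbf{Pre}_\pi(V)\cup\{V\})$. For $U$ before $V$, a* link *from $U$ to $V$ is a walk from $U$ to $V$ in $\mathcal M_V$ whose interior nodes, if any, all come after $V$. The DAG $\mathcal G_\pi$ has the edge $U\to V$ exactly when there is such a link.*

**Lemma 1** *Let $\pi$ be consistent with $\mathcal H$. Then $\mathcal G\le\mathcal H$ if and only if $\mathcal G_\pi$ is a subgraph of $\mathcal H$. In particular, $\mathcal G\le\mathcal G_\pi$.*

**Proof:** By Facts 1 and 2, $\mathcal G\le\mathcal H$ fails exactly when, for some $V$, there is a path in $\mathcal M_V$ from $\mathbf{Pre}_\pi(V)$ to $V$ that avoids $\mathbf{Pa}_{\mathcal H}(V)$. The part of such a path that begins at its last node in $\mathbf{Pre}_\pi(V)$ is a link, and gives an edge of $\mathcal G_\pi$ that is missing from $\mathcal H$. Conversely, a link for a missing edge $U\to V$ contains such a path. $\square$

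The next lemma is the heart of the proof.

**Lemma 2** *Among the sinks of $\mathcal G$, let $X$ be the one that comes last in $\pi$. Suppose that $Y$ immediately follows $X$ in $\pi$, and let $\pi'$ be the ordering with $X$ and $Y$ exchanged. Then $\mathcal G_\pi$ reduces to $\mathcal G_{\pi'}$.*

**Proof:** Every node of $\mathcal G$ is an ancestor of a sink, and no sink comes after $X$. Hence $\mathcal M_X$ and $\mathcal M_Y$ are the same graph, namely the moral graph $\mathcal M$ of all of $\mathcal G$. Because $X$ is a sink, its neighbors in $\mathcal M$ are its parents in $\mathcal G$, and these are pairwise adjacent in $\mathcal M$.

We claim that if $\mathcal G_\pi$ has the edge $X\to Y$, then this edge is covered. Let $\rho$ be a link from $X$ to $Y$, and let $U$ be any node before $X$.

- A link from $U$ to $Y$, followed by $\rho$ in reverse, is a link from $U$ to $X$.
- A link from $U$ to $X$, followed by $\rho$, is a walk from $U$ to $Y$ that visits $X$ once. The nodes on either side of $X$ are equal or adjacent, so we can cut $X$ out of the walk. Stopping at the first visit to $Y$ then gives a link from $U$ to $Y$.

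Thus $U$ is a parent of $X$ in $\mathcal G_\pi$ if and only if it is a parent of $Y$, which proves the claim.

Let $\mathcal K$ be $\mathcal G_\pi$ with the edge $X\to Y$ reversed, if it is present. Then $\mathcal G\le\mathcal G_\pi\approx\mathcal K$, and $\pi'$ is consistent with $\mathcal K$. By Lemma 1, $\mathcal G_{\pi'}$ is obtained from $\mathcal K$ by deleting edges. $\square$

Meek's conjecture, read from $\mathcal H$ down to $\mathcal G$, now follows.

**Theorem 3** *If $\mathcal G\le\mathcal H$, then $\mathcal H$ reduces to $\mathcal G$.*

**Proof:** We use induction on the number of nodes, the case of one node being trivial. Choose $\pi$ consistent with $\mathcal H$. By Lemma 1, $\mathcal H$ reduces to $\mathcal G_\pi$. Let $X$ be the last sink of $\mathcal G$ in $\pi$. It remains the last sink when moved later, so repeated use of Lemma 2 reduces $\mathcal G_\pi$ to $\mathcal G_\sigma$, where $\sigma$ is $\pi$ with $X$ moved to the end.

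Under $\sigma$, a link to $X$ is a single edge of the moral graph. So $X$ is a sink of $\mathcal G_\sigma$ with the same parents as in $\mathcal G$. Moreover, $X$ is an ancestor of no other node in $\mathcal G$, so it lies in no $\mathcal M_V$ with $V\ne X$. Writing $-X$ for the removal of $X$, we therefore have

$$\mathcal G_\sigma-X=(\mathcal G-X)_{\sigma-X}.$$

By Lemma 1 and the induction hypothesis, this DAG reduces to $\mathcal G-X$. Restoring the sink $X$ changes no other node's parents, so the same steps reduce $\mathcal G_\sigma$ to $\mathcal G$. $\square$

The proof also gives the bound of Chickering (2002), although we do not need it. While $X$ moves to the end, the only edges reversed are edges at $X$, each at most once, and afterwards $X$ is set aside. So no edge is reversed twice. Suppose that $r$ edges of $\mathcal H$ have the opposite orientation in $\mathcal G$, and that $a$ edges of $\mathcal H$ join nodes that are not adjacent in $\mathcal G$. Each edge of the first kind costs one step, each of the second kind costs at most two, and the remaining edges are untouched. The reduction thus has at most $r+2a$ steps.

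We now turn to the search, beginning with its second phase.

**Theorem 4** *For any locally consistent scoring criterion, in the limit of large $m$, BES started from a class that includes $p$ returns an inclusion-optimal model.*

**Proof:** We first show that every state visited includes $p$. Suppose that $\mathcal H$ includes $p$ and that BES moves from $\mathcal E(\mathcal H)$ to $\mathcal E(\mathcal G)$. By Theorem 3, $\mathcal H$ reduces to $\mathcal G$, and counting edges shows that exactly one deletion is used. Say that it removes $U\to V$ from $\mathcal K\approx\mathcal H$ and leaves $\mathcal K'\approx\mathcal G$. The score increases, so (2) gives

$$V\perp\!\!\!\perp_p U\mid\mathbf{Pa}_{\mathcal K'}(V). \tag{3}$$

Fix an ordering $\pi$ consistent with $\mathcal K$. By (1) for $\mathcal K$ and by (3), on configurations of positive probability,

$$p(V\mid\mathbf{Pre}_\pi(V))=p(V\mid\mathbf{Pa}_{\mathcal K}(V))=p(V\mid\mathbf{Pa}_{\mathcal K'}(V)).$$

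No other parent set has changed, so $\mathcal K'$ includes $p$ by Fact 1.

We next show that an improving backward move from $\mathcal E(\mathcal H)$ exists whenever some $\mathcal G<\mathcal H$ includes $p$. By Theorem 3, $\mathcal H$ reduces to $\mathcal G$, and the reduction contains a deletion because $\mathcal G\not\approx\mathcal H$. Say that the first deletion removes $U\to V$ from $\mathcal K\approx\mathcal H$ and leaves $\mathcal K'$. Since $\mathcal G\le\mathcal K'$, the DAG $\mathcal K'$ includes $p$. An ordering consistent with $\mathcal K$ is consistent with $\mathcal K'$ and puts $U$ before $V$, so Fact 1 for $\mathcal K'$ gives (3). By (2), the backward move to $\mathcal E(\mathcal K')$ increases the score. Hence BES can stop only at an inclusion-optimal model. $\square$

The first phase needs an assumption on $p$. The distribution has the *composition property* if, whenever a variable $V$ is dependent on a set $\mathbf U$ given a set $\mathbf Z$, it is dependent on some single $U\in\mathbf U$ given $\mathbf Z$. We can now prove the main theorem of Chickering and Meek (2002).

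**Theorem 5** *Let $p$ have the composition property. For any locally consistent scoring criterion, in the limit of large $m$, GES returns an inclusion-optimal model.*

**Proof:** Suppose that $\mathcal H$ does not include $p$, and let $\pi$ be consistent with $\mathcal H$. Then (1) fails in $p$ at some node $V$. By composition, $V$ is dependent on some $U\in\mathbf{Pre}_\pi(V)\setminus\mathbf{Pa}_{\mathcal H}(V)$ given $\mathbf{Pa}_{\mathcal H}(V)$. Adding $U\to V$ creates no cycle, and by (2) it is a forward move that increases the score. So FES can stop only at a class that includes $p$, and Theorem 4 applies. $\square$

Their result for the unrestricted search follows as well.

**Corollary 6** *Under the hypotheses of Theorem 5, UGES started from any class returns an inclusion-optimal model.*

**Proof:** The final class has no improving forward move, so it includes $p$ by the proof of Theorem 5. It has no improving backward move, so BES started there returns it unchanged. By Theorem 4 it is inclusion optimal. $\square$

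These statements concern only the distribution $p$ of the observed variables. They therefore allow hidden variables and selection bias, provided that $p$ has the composition property.

## 4 An Example

Let $\mathcal G$ be $A\leftarrow D\to C\leftarrow B$, and let $\mathcal H=\mathcal G_\pi$ for the ordering $A,B,C,D$. The proof of Theorem 3 moves $C$, then $B$, then $A$, setting each node aside once it is last among those that remain.

| Ordering $\pi$ | Edges of $\mathcal G_\pi$ | Steps to the next row |
|---|---|---|
| $A,B,C,D$ | $A\to C,\ B\to C,\ A\to D,\ B\to D,\ C\to D$ | reverse $C\to D$; delete $A\to C$ and $B\to D$ |
| $A,B,D,C$ | $A\to D,\ B\to C,\ D\to C$ | none |
| $A,D,B,C$ | $A\to D,\ B\to C,\ D\to C$ | reverse $A\to D$ |
| $D,A,B,C$ | $D\to A,\ B\to C,\ D\to C$ | (this is $\mathcal G$) |

The example also shows why Lemma 2 requires the *last* sink. The ordering $B,A,C,D$ gives the same DAG $\mathcal H$, and in it the sink $A$ of $\mathcal G$ is immediately followed by $C$. Here $\mathcal M_A\neq\mathcal M_C$, and the edge $A\to C$ is not covered. Reversing it would impose $A\perp\!\!\!\perp B\mid C$, which $\mathcal G$ does not imply.

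## 5 Conclusion and Final Remarks

We have proved the inclusion optimality of GES under its original hypotheses, together with the characterization of inclusion on which it rests, using only the ordered Markov property and the moralization criterion. Two properties of a single node carry the argument. Because the node is the last sink, its parents and those of its successor in $\mathcal G_\pi$ are read from the same undirected graph. Because it is a sink, any walk through it in that graph can bypass it.

The proofs never use the fact that the search takes the best move, or that it starts from the empty graph. The guarantees therefore hold from any starting class and for any rule that takes an improving move whenever the current phase offers one.
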